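# A Short Proof of the Regret Bound for Dose Allocation with Safety Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Dose-finding trials that track both efficacy and toxicity must learn which doses are safe while they treat patients. The SEEDA design of Shen, Wang, Villar and van der Schaar (2020) does so by running UCB-1 on an estimated set of safe doses. Its main guarantee is a logarithmic bound on the efficacy regret. We give a self-contained proof of this bound from one tail inequality and one scalar recursion. The proof gives the published constants for every horizon, confidence level and number of doses. The original statement leaves the ranges of a slack $\epsilon$ and an exploration coefficient $c$ open, and we show that neither can be arbitrary. We cover every $\epsilon$ below the toxicity gap and every $c\in[2,5/2]$, and we obtain an explicit logarithmic bound for all $c\ge2$.

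## 1. Introduction

Patients in a phase I trial should receive an effective dose as often as the uncertainty about toxicity allows. Shen et al. (2020) model this as a bandit problem and propose Safe Efficacy Exploration Dose Allocation (SEEDA). Their main result, Theorem 1 of that paper, bounds the efficacy that SEEDA loses relative to the best safe dose.

The only earlier proof we know is the original one. It uses separate lemmas for the two kinds of toxicity error, splits the regret according to whether the best dose is admissible, and then inserts a UCB-1 regret bound without proof. That last step holds much of the difficulty. The standard analysis (Auer et al., 2002) gives the leading coefficient $4c$, whereas the theorem asserts $c$. In addition, the second toxicity lemma is false as stated (Section 4), and the argument ends with a burn-in term $t_1$ where the theorem has $t_1/2$.

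**Table 1.** The two arguments.

| Step | Shen et al. (2020) | This paper |
|---|---|---|
| Toxicity errors | Two lemmas, with concentration at random sample sizes | One tail bound at a fixed time |
| Safe doses | UCB-1 bound, not proved there | One recursion (Lemma 2) |
| Unsafe doses | Separate count and a geometric series | The same recursion, stopped earlier |

In this paper, we simplify the analysis by following the *realized* efficacy loss of each dose. An optimistic rule normally selects a dose only when its realized loss over $N$ patients is at most $\sqrt{cN\log n}$. The expectation of that loss is exactly the regret due to the dose, so taking expectations bounds the regret directly. No confidence interval for the efficacy of a suboptimal dose is needed, and no bandit regret theorem is imported. An elementary calculation then recovers the printed constants.

## 2. Model and problem formulation

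### 2.1. The dose-finding model

There are $K\ge2$ doses. Patient $t$ receives dose $I(t)$, chosen from past observations, and returns an efficacy outcome $X_t\sim\mathrm{Ber}(q_{I(t)})$ and a toxicity outcome $Y_t\sim\mathrm{Ber}(p_{I(t)})$. Given the dose, this pair is independent of the past. Toxicity follows the model of O'Quigley et al. (1990):

$$p_k=p_k(a^*),\qquad p_k(a)=\pi_k^{\,a},\qquad \pi_k=\frac{\tanh d_k+1}{2},\qquad d_1\le\dots\le d_K .$$

For a threshold $\theta\in(0,1)$, doses $1,\dots,M$ are safe ($p_k<\theta$) and the others are unsafe ($p_k>\theta$), where $1\le M\le K$. Put

$$a_k=p_k^{-1}(\theta)>0,\qquad \Delta=\min_k|a^*-a_k|>0.$$

Since $p_k(\cdot)$ is decreasing, $p_k(a)\le\theta$ exactly when $a\ge a_k$.

The parameter space $\mathcal A$ is a compact interval. It contains $a^*$ and the adjacent thresholds, namely $a_M$ and, if $M<K$, $a_{M+1}$. This is implicit in the use of $p_k^{-1}(\theta)$ by Shen et al. We take their monotonicity assumption in the uniform form used in their proofs: for known $C_1>0$ and $\gamma\ge1$ (their $\gamma_1$),

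$$|p_k(a)-p_k(a')|\ge C_1|a-a'|^{\gamma}\qquad\text{for all } k \text{ and } a,a'\in\mathcal A. \tag{1}$$

### 2.2. Problem formulation

Let $k^*$ be the lowest safe dose whose efficacy is maximal among safe doses. Write $q^*=q_{k^*}$, $g_k=q^*-q_k$ and $Q=\max_k|g_k|$. If $N_k(t)$ counts the uses of dose $k$ among the first $t$ patients, the regret is

$$R(n)=\sum_k g_k\,\mathbb E N_k(n).$$

For $\delta\in(0,1)$, set $\ell=\log(2K/\delta)$ and $\bar C_1=C_1^{-1/\gamma}$. The theorem of Shen et al. asserts that

$$R(n)\le \Lambda(n)+n\delta Q+\frac{t_1}{2}+\frac{K-M}{2\epsilon^2}, \tag{2}$$

where

$$\Lambda(n)=\sum_{k\le M:\ g_k>0}\frac{c\log n}{g_k},\qquad t_1=\frac{\ell}{2}\left(\frac{\bar C_1K}{|\Delta-\epsilon|}\right)^{2\gamma}.$$

It also asserts that $R(n)\le O(\log n)$ when $\delta=O(1/n)$. We omit zero gaps from $\Lambda(n)$, since they would make (2) vacuous.

The original statement describes $\epsilon$ only as a positive constant. We prove (2) for all $\epsilon\in(0,\Delta)$ simultaneously. The number $c$ is the UCB-1 coefficient. Our range $[2,5/2]$ contains both the UCB-1 value $c=2$ and the only range that Shen et al. specify, $2<c<5/2$ in their Theorem 4.

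## 3. The SEEDA algorithm

### 3.1. Algorithm description

SEEDA gives dose $t$ to patient $t$ for $t\le K$. In a round $t>K$, let $\hat p_k$ and $\hat q_k$ be the empirical means from the first $t-1$ patients. The algorithm then takes three steps.

1. **Estimate the parameter:**
$$\hat a_k=\arg\min_{a\in\mathcal A}|p_k(a)-\hat p_k|,\qquad \hat a(t)=\sum_k\frac{N_k(t-1)}{t-1}\,\hat a_k .$$
2. **Form the admissible set:**
$$\mathcal D_1(t)=\{k:\ p_k(\hat a(t)+\alpha(t))\le\theta\},\qquad \alpha(t)=\bar C_1K\left(\frac{\ell}{2t}\right)^{1/(2\gamma)}.$$
3. **Allocate** a dose in $\mathcal D_1(t)$ with the largest index
$$U_k(t)=\hat q_k+\sqrt{\frac{c\log t}{N_k(t-1)}} .$$

Ties are broken arbitrarily. The original description does not cover an empty admissible set, and we allocate the lowest dose in that case.

### 3.2. Performance analysis

Throughout the analysis, $c\ge2$. Define

$$\beta=\frac{\delta}{K-1},\qquad t_0=\frac{K^{2\gamma}\ell}{2(C_1\Delta^\gamma)^2},\qquad T=\left(\frac94\right)^{\gamma}t_0 .$$

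Thus $\alpha(t_0)=\Delta$ and $\alpha(T)=2\Delta/3$. Also $t_0$ is the value of $t_1$ at $\epsilon=0$, so $t_0\le t_1$ for $0<\epsilon<\Delta$. The proofs follow in the supplementary material.

The first lemma controls both errors of the admissible set: losing the best dose (type I) and keeping an unsafe dose (type II).

**Lemma 1.** *Let $t>K$.*

*(i) $\mathbb P[k^*\notin\mathcal D_1(t)]\le\beta^2/12$.*

*(ii) If $k>M$ and $t\ge T+1$, then $\mathbb P[k\in\mathcal D_1(t)]\le3\beta/4$.*

The second lemma bounds the regret due to any one dose, safe or unsafe.

**Lemma 2.** *Let $g_k>0$, $1\le m\le n$ and $\nu=\mathbb EN_k(m)$. Then*

$$g_k\nu\le\sqrt{c\,\nu\log m}+\tfrac32+\tfrac14\beta mQ .$$

Applying Lemma 2 at time $n$ for safe doses, and at about time $T$ for unsafe doses, gives the theorem.

**Theorem 1.** *Let $H=3(K-1)+\sqrt{c(K-M)\,T\log(T+1)}$. For all $n\ge1$ and $\delta\in(0,1)$,*

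$$R(n)\le\Lambda(n)+\tfrac34n\delta Q+H. \tag{3}$$

*If $\delta=O(1/n)$, then $R(n)\le O(\log n)$. If $c\le5/2$, then for all $n$ and $\delta$,*

$$R(n)\le\Lambda(n)+n\delta Q+\tfrac12t_0, \tag{4}$$

*and hence (2) holds for every $\epsilon\in(0,\Delta)$.*

For fixed $c$, $K$ and $\gamma$, the burn-in term $H$ has order at most $\sqrt{t_0\log t_0}$, whereas the one in (2) is at least $t_0/2$. The gain arises because the efficacy index already discourages an ineffective unsafe dose before the toxicity estimate removes it.

## 4. The ranges of the parameters

This section explains why (2) needs some restriction on $\epsilon$ and $c$. The proof of Theorem 1 does not use it.

**Rescaling.** Replace $\pi_k$ by $\pi_k^{1/\lambda}$, and multiply $a^*$, $\mathcal A$, $\bar C_1$ and $\epsilon$ by $\lambda$. The law of the trial and the value of $t_1$ do not change. Letting $\lambda\to\infty$ removes the last term of (2). So the validity of (2) for all instances and all $\epsilon\in(0,\Delta)$ is equivalent to (4).

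The same rescaling refutes Lemma 2 of Shen et al., which claims $\mathbb P[k\in\mathcal D_1(t)]\le e^{-2t\epsilon^2}$ for $k>M$ and $t>t_1$. The right side tends to zero with $1/\lambda$. For $k=M+1$, the left side is constant and positive, because a history without toxic outcomes gives $\hat a(t)=\max\mathcal A\ge a_{M+1}$.

**Large $\epsilon$.** Take $K=n=2$, $M=1$, $q=(1,0)$ and $\delta=1/4$. Then $R(n)=1$, while the right side of (2) tends to $1/2$ as $\epsilon\to\infty$.

**Small $c$.** Take $c=0$, $K=M=2$ and $q=(1/2,3/4)$. With probability $1/8$, the first two efficacy outcomes are $1$ and $0$, and dose 2 is never used again. The regret is linear, so (2) fails for $\delta=1/n$ and large $n$.

**Large $c$.** Take $q=(1,0,0)$, $(a_1,a^*,a_2,a_3)=(1,2,3,3.01)$, $\gamma=3/2$, $\epsilon=0.01$ and $n=\lfloor0.9t_0\rfloor$, and let $\delta\to0$. For $t\le n$ we have $\alpha(t)>1.035$, so excluding any dose requires $a^*-\hat a(t)\ge\alpha(t)/50$. By (5) below and $n=O(\ell)$, no dose is ever excluded, with probability tending to one. On that event, if $c$ is large enough in terms of $n$, SEEDA always selects a least-used dose. Then $R(n)\ge(0.6-o(1))t_0$, while the right side of (2) is at most $(0.52+o(1))t_0$.

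For any $c>5/2$, inequality (3) still implies (2) for a suitable constant $\epsilon$, because $t_1\to\infty$ as $\epsilon\uparrow\Delta$.

## 5. Related works

The algorithm and the statement (2) are due to Shen et al. (2020). Lee et al. (2020) use the same type of admissible set, with a similar pair of toxicity lemmas, for heterogeneous patient groups. The weighted estimator and condition (1) appear in the global bandit model of Atan et al. (2018). The union bound over subsets in Lemma 1 is the familiar device behind $L_1$ deviation bounds for empirical distributions (Weissman et al., 2003).

On the efficacy side, the union bound for the index of the best dose is that of Auer et al. (2002). Splitting rounds by comparing an index with $q^*$ is also standard; see Garivier and Cappé (2011). Sharp leading constants for unconstrained UCB policies are known. Ren and Zhang (2024) prove non-asymptotic bounds of this kind for Gaussian rewards through boundary-crossing estimates. One of their auxiliary lemmas combines Wald's identity with a tangent to a square-root boundary, and that classical argument is the closest precedent we know for Lemma 2. To handle rounds in which optimism fails, we use a reflected recursion of the kind introduced by Lindley (1952), and square it as in Kingman (1962).

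## 6. Conclusions

The regret guarantee for SEEDA follows from one martingale tail bound for toxicity and one recursion for the realized efficacy loss. This route gives the published constants and improves the order of the burn-in term. We have not examined the safety, recommendation or plateau results of Shen et al.

---

# Supplementary Material

## A. Preliminaries

Write $x_+=\max(x,0)$. Besides Jensen and Cauchy–Schwarz, we use only the Hoeffding–Azuma inequality (Cesa-Bianchi and Lugosi, 2006, Appendix A). If $\xi_1,\dots,\xi_r$ are martingale differences, each lying in an interval of length one determined by the past, then

$$\mathbb P[\xi_1+\dots+\xi_r\ge x]\le e^{-2x^2/r}\qquad(x>0).$$

## B. Proof of Lemma 1

The value $p_k(\hat a_k)$ is the projection of $\hat p_k$ onto the interval $p_k(\mathcal A)$, so it lies between $\hat p_k$ and $p_k$. By (1), $C_1(\hat a_k-a^*)_+^\gamma\le(p_k-\hat p_k)_+$. Convexity of $x\mapsto x_+^\gamma$ then gives

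$$(t-1)\,C_1(\hat a(t)-a^*)_+^\gamma\le\sum_kN_k(t-1)(p_k-\hat p_k)_+=\max_{S\subseteq\{1,\dots,K\}}\sum_{s<t}\mathbf 1\{I(s)\in S\}\,(p_{I(s)}-Y_s).$$

For each fixed $S$, the last sum is a martingale. Apply Hoeffding–Azuma to the $2^K-1$ nonempty sets. The argument is the same with signs reversed, so for either sign and all $u>0$,

$$\mathbb P[\pm(\hat a(t)-a^*)\ge u]\le(2^K-1)\exp\!\big(-2(t-1)C_1^2u^{2\gamma}\big). \tag{5}$$

We substitute two values of $u$, using $e^{-\ell}\le\delta/4$.

(i) If $k^*\notin\mathcal D_1(t)$, then $a^*-\hat a(t)>\alpha(t)$. For $u=\alpha(t)$,

$$2(t-1)C_1^2u^{2\gamma}=\tfrac{t-1}{t}K^{2\gamma}\ell\ge\tfrac23K^2\ell .$$

The probability is therefore at most $\beta^2\cdot(K-1)^2(2^K-1)\,4^{-2K^2/3}$.

(ii) If $k>M$ is admissible at time $t\ge T+1$, then $\hat a(t)-a^*\ge\Delta-\alpha(T)=\alpha(T)/2$. For $u=\alpha(T)/2$,

$$2(t-1)C_1^2u^{2\gamma}\ge(K/2)^{2\gamma}\ell\ge\tfrac14K^2\ell .$$

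The probability is therefore at most $\beta\cdot(K-1)(2^K-1)\,4^{-K^2/4}$.

Both coefficients decrease in $K\ge2$, since their successive ratios are at most $4\cdot\frac73\cdot4^{-10/3}<1$ and $2\cdot\frac73\cdot4^{-5/4}<1$. At $K=2$ they equal $3\cdot4^{-8/3}<1/12$ and $3/4$. ∎

## C. Proof of Lemma 2

Put $g=g_k$ and $L=c\log m$. The case $m=1$ is trivial. If $m\ge2$ and $mg^2\le1$, then $g\nu\le\sqrt\nu\le\sqrt{L\nu}$. We may therefore assume $\sqrt m\le mg$.

Call round $t$ *bad* if $t>K$ and $U_{I(t)}(t)<q^*$. This is decided before $X_t$ is drawn. In a bad round, either $k^*\notin\mathcal D_1(t)$, or for some $s<t$ the first $s$ efficacy outcomes of $k^*$ have mean below $q^*-\sqrt{c\log t/s}$. By Lemma 1(i) and Hoeffding's inequality, round $t$ is bad with probability at most $\beta^2/12+t^{1-2c}$. Let $B_t$ count the bad rounds up to $t$ in which dose $k$ is used. Then

$$b:=\mathbb EB_m\le\frac{m\beta^2}{12}+\sum_{t\ge3}t^{-3}\le\frac{m\beta^2}{12}+\frac18. \tag{6}$$

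For $t\le m$, define the realized loss and its excess:

$$D_t=\sum_{s\le t:\ I(s)=k}(q^*-X_s),\qquad Z_t=\Big(D_t-\sqrt{LN_k(t)}-1-gB_t\Big)_+ .$$

We have $Z_0=0$, and each round falls into one of three cases.

- If $I(t)\ne k$, then $Z_t=Z_{t-1}$.
- If $I(t)=k$ and the round is not bad, then $D_{t-1}\le\sqrt{LN_k(t-1)}$. For $t>K$ this follows by multiplying $U_k(t)\ge q^*$ by $N_k(t-1)$, and for $t\le K$ both sides vanish. Since $q^*-X_t\le1$, we get $Z_t=0$.
- If $I(t)=k$ and the round is bad, then $Z_t\le(Z_{t-1}+q_k-X_t)_+$.

Thus $Z_t^2$ can increase only in the third case. There, $q_k-X_t$ has conditional mean zero and variance at most $1/4$, so the conditional expected increase is at most $1/4$. Summing gives $\mathbb EZ_m^2\le b/4$.

Since $\mathbb ED_m=g\nu$, the definition of $Z_m$ and Jensen's inequality yield

$$g\nu\le\sqrt{L\nu}+1+gb+\tfrac12\sqrt b .$$

Finally, (6), $\sqrt m\le mg$ and $\beta,g\le1$ give

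$$gb+\tfrac12\sqrt b\le\Big(\tfrac1{12}+\tfrac1{2\sqrt{12}}\Big)\beta mg+\tfrac18+\tfrac1{2\sqrt8}\le\tfrac14\beta mQ+\tfrac12 .\qquad∎$$

## D. Proof of Theorem 1

### D.1. Summing over the doses

Only doses with $g_k>0$ contribute positively to $R(n)$, and there are at most $K-1$ of them. Apply Lemma 2 with $m=n$, and use $\sqrt{c\nu\log n}\le\frac{c\log n}{2g_k}+\frac{g_k\nu}{2}$. This gives

$$g_k\,\mathbb EN_k(n)\le\frac{c\log n}{g_k}+3+\tfrac12\beta nQ. \tag{7}$$

Summing (7) over all these doses proves $R(n)\le O(\log n)$ when $\delta=O(1/n)$.

For an unsafe dose, take instead $m=\min(n,\lceil T\rceil)$ and $\nu_k=\mathbb EN_k(m)$. By (1), $C_1\Delta^\gamma\le1$, so $T>t_0\ge K$. Lemma 1(ii) therefore applies to every round $t$ with $m<t\le n$. Together with Lemma 2 it gives

$$g_k\,\mathbb EN_k(n)\le\sqrt{c\,\nu_k\log(T+1)}+\tfrac32+\tfrac14\beta mQ+\tfrac34\beta(n-m)Q. \tag{8}$$

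The first patient receives a safe dose, so $\sum_{k>M}\nu_k\le m-1\le T$. Sum (7) over the safe doses and (8) over the unsafe doses, and apply Cauchy–Schwarz to the square roots. This proves (3).

### D.2. Recovering the printed constants

Let $c\le5/2$. It remains to compare $H$ with $t_0$, which involves no probability. Suppose $h>0$ and $a_M+2h\in\mathcal A$. With $v=\pi_M^h$, condition (1) gives

$$C_1h^\gamma\le p_M(a_M+h)-p_M(a_M+2h)=\theta v(1-v)\le\theta/4. \tag{9}$$

If $M=K$, take $h=\Delta/2$. Then $t_0\ge8(K/2)^{2\gamma}\ell\ge2K^2\ge6(K-1)=2H$, and (4) follows from (3).

If $M<K$, then $a_M+2\Delta\le a_{M+1}$, so (9) applies with $h=\Delta$. Also $\Delta\le a_{M+1}/2$, so

$$C_1\Delta^\gamma\le p_{M+1}(a_{M+1}-\Delta)-\theta\le\sqrt\theta-\theta .$$

Using (9) for $\theta\le16/25$ and the last bound otherwise, we get $C_1\Delta^\gamma\le4/25$. Hence

$$t_0\ge z\sigma,\qquad\text{where } z=K^{2\gamma}/4\ge K-1\ \text{ and }\ \sigma=78\ell\ge108 .$$

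We use two elementary inequalities.

- First, $\log(T+1)\le1.4\,T^{1/4}$. Indeed $T\ge\frac94\cdot108=243$, the inequality holds at $243$, and $T^{-1/4}\log(T+1)$ decreases from there.
- Second, $(K-1)(9/4)^{5\gamma/4}z^{-3/4}\le3$. The left side equals $2^{3/2}(K-1)\big((3/2)^{5/2}K^{-3/2}\big)^\gamma$, which decreases in $\gamma$. At $\gamma=1$ it is largest for $K=3$, where it equals $3$.

Since $T=(9/4)^\gamma t_0$ and $\frac52\cdot1.4\cdot3=10.5$, they give

$$c(K-M)\,T\log(T+1)\le10.5\,z^{3/4}t_0^{5/4}\le10.5\,\sigma^{-3/4}t_0^2 .$$

Therefore

$$H/t_0\le f(\sigma):=3/\sigma+\sqrt{10.5}\,\sigma^{-3/8}.$$

The function $f$ is decreasing, with $f(162)<0.4995$ and $f(108)<0.59$.

If $\delta\le1/2$, then $\sigma\ge78\log8>162$. So $H\le t_0/2$, and (4) follows from (3).

If $\delta>1/2$, we still have $H\le\frac58t_0$. Average (3) and the trivial bound $R(n)\le nQ$ with weights $4/5$ and $1/5$:

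$$R(n)\le\Lambda(n)+\Big(\tfrac35\delta+\tfrac15\Big)nQ+\tfrac12t_0\le\Lambda(n)+n\delta Q+\tfrac12t_0 .$$

This proves (4) in all cases. Since $t_0\le t_1$ for $0<\epsilon<\Delta$, inequality (2) follows. ∎
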